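# A Characterization of the Convex Loss Functions for Which Linear Regression Needs Few Passes

Claude

*Autonomous unpublished manuscript*

In this paper, we ask for which loss functions $\rho$ a randomized algorithm with polynomial memory can solve a linear regression problem to high accuracy in a few passes over the observations. We treat every convex $\rho$ with a polynomially bounded derivative, for problems with $n$ unknowns in a box, $O(L)$-bit data and error $2^{-L}$. The answer is given by a doubling index of the measure $\rho''$. If the index is finite, $O(L)$ passes suffice. If $\rho$ is also efficiently computable, the running time is linear in the input size up to a factor $L^{O(1)}$, plus a polynomial in $n$ and $L$. If the index is infinite, $n^\theta L^{O(1)}$ passes do not suffice in the worst case for any $\theta<1/3$, and the exponent $1/3$ cannot be raised in general. The Huber, Fair and Logistic functions have infinite index. Nevertheless, there are losses of finite index whose derivatives are bounded and uniformly as close as desired to Huber's.

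## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be a design matrix with rows $A_j$, and let $y\in\mathbb R^m$ contain the observations. An M-estimate with known scale (Huber, 1981) minimizes

$$f(x)=\sum_{j=1}^m\rho(r_j(x)),\qquad r_j(x)=y_j-A_jx. \tag{1}$$

For least squares, one pass over the rows yields the normal equations, after which the data can be discarded. For a robust loss the weights depend on $x$, and the data must be visited repeatedly.

Baryamureeba and Steihaug (2006) study how preconditioning can reduce this extra cost. They apply Newton's method and iteratively reweighted least squares (IRLS) to the Huber, Fair, Logistic and Talwar functions. Their preconditioner is an existing factorization corrected on a small index set $Q$ of rows. Their bounds and iteration counts vary with the loss. This suggests a general question: for which $\rho$ can a small summary of the data, refreshed a few times, determine the estimate to high accuracy?

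Sufficient conditions are known. Adil et al. (2019) developed iterative refinement for $\ell_p$ regression. Jambulapati et al. (2024) combined it with row sampling and reduced high-accuracy problems such as $\ell_p$ regression with $1<p\le2$ to a few small instances. Their sparsifiers also cover the Huber function, at a cost polynomial in the reciprocal of the error. Other methods have iteration counts that grow with $n$. The growth is about $\sqrt n$ for linear programming (Lee and Sidford, 2019). It is about $n^{1/3}$, times a diameter parameter, for quasi-self-concordant losses (Ene et al., 2025). Memory lower bounds are known for linear programming in fixed dimension (Assadi et al., 2019) and for one-pass $\ell_\infty$ problems (Woodruff and Yasuda, 2022).

We give a condition on a convex loss that is both necessary and sufficient. For the usual robust losses it says that the IRLS weight exceeds the Newton weight by at most a power of the logarithm of the residual.

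Section 2 states the main theorem. Section 3 constructs the preconditioner, and Section 4 proves the lower bound and its sharpness. Section 5 treats particular losses, and Section 6 concludes.

We write $\psi$ for the right derivative of $\rho$ and $\operatorname{nnz}(A)$ for the number of nonzero entries of $A$. Constants in $O(\cdot)$ may depend on $\rho$. With $L$ as in Section 2.1, "with high probability" means with probability at least $1-2^{-cL}$, where the constant $c$ can be made as large as needed.

## 2. Problem Formulation

Throughout, $\rho:\mathbb R\to\mathbb R$ is convex and, for some constant $\gamma$,

$$|\psi(z)|\le(2+|z|)^\gamma. \tag{2}$$

Neither symmetry nor smoothness is assumed.

### 2.1 Passes and Memory

Let $L\ge2$ be an integer. A problem has *size* $L$ if $m,n\le2^L$ and the entries of $A$ and $y$ are multiples of $2^{-L}$ of absolute value at most $2^L$. Put $X=[-2^L,2^L]^n$, let $x^*$ minimize $f$ on $X$, and put $f^*=f(x^*)$. To *solve* the problem is to find, with probability at least $2/3$, a point $x\in X$ with

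$$f(x)\le f^*+2^{-L}.$$

The box is a mild restriction. If $\rho$ is coercive and the smallest singular value of $A$ is at least $2^{-L}$, it becomes inactive when $L$ is increased by a constant factor.

An algorithm is given $n$ and $L$. In a *pass* it reads the rows $(A_j,y_j)$ in their given order. It *uses $W$ bits* if it carries at most $W$ bits from one row to the next. Computation is unrestricted unless a running time is stated. Running times count bit operations and require $\rho$ to be *efficiently computable*: $\rho$ and $\psi$ can be evaluated at rational points to error $2^{-b}$ in time polynomial in $b$ and the length of the argument.

One pass can form $A^TGA$ for diagonal weights $G$ computed from the residuals. It can also form a right-hand side, select a set $Q$, or evaluate polynomially many trial steps. Lower bounds on passes therefore apply to the outer iterations of Newton's method and IRLS with backtracking in polynomial precision, whatever preconditioner is used.

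### 2.2 The Doubling Index

Let $\mu=\rho''$ in the sense of distributions, a nonnegative measure. Define

$$S(z,t)=\rho(z+t)+\rho(z-t)-2\rho(z)=\int(|t|-|w-z|)_+\,d\mu(w). \tag{3}$$

Thus $S$ is nonnegative and nondecreasing in $|t|$, and

$$S(z',t)\le S(z,|t|+|z'-z|). \tag{4}$$

For $\lambda\ge1$ put

$$K_L(\lambda)=\sup_{|z|\le2^L,\ 0\le t\le2^L}\ \frac{S(z,\lambda t)}{S(z,t)+2^{-L}}. \tag{5}$$

The *doubling index* $\nu(\rho)$ is the infimum of the numbers $\nu\ge0$ for which some constant $C$ satisfies

$$K_L(\lambda)\le L^C\lambda^\nu\qquad\text{for all }L\ge2,\ 1\le\lambda\le2^L.$$

It is $\infty$ if there is no such number. By (3), the index is finite whenever $\mu$ is a doubling measure. The factor $L^C$ allows the doubling constant to grow slowly with the range of the residuals.

**Theorem 2.1** *Let $\rho$ be convex and satisfy (2).*

*(i) If $\nu(\rho)<\infty$, all problems can be solved in $O(L)$ passes with $(nL)^{O(1)}$ bits. If $\rho$ is also efficiently computable, this can be done in time $(m+\operatorname{nnz}(A))L^{O(1)}+(nL)^{O(1)}$.*

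*(ii) If $\nu(\rho)=\infty$ and $\theta<1/3$, no algorithm solves all problems in $n^\theta L^{O(1)}$ passes with $(nL)^{O(1)}$ bits.*

*(iii) Let $e(\rho)$ be the infimum of the $e\ge0$ for which $L^{O(1)}$ passes and $n^eL^{O(1)}$ bits suffice. Then*
$$\nu(\rho)/2\le e(\rho)\le\nu(\rho)/2+3.$$

*(iv) There is a convex $\rho$ satisfying (2), with $\nu(\rho)=\infty$, for which $n^{1/3}L^{O(1)}$ passes and $(nL)^{O(1)}$ bits suffice.*

## 3. Preconditioner

We keep the full gradient of $f$ and replace the remainder by a weighted sum over an index set $Q$. This form of iteration is used by Pilanci and Wainwright (2016) for least squares and by Jambulapati et al. (2024) for other losses. The sampling follows Langberg and Schulman (2010), and each sample guides the next, as in Kapralov et al. (2014). We show that (5) alone controls all of these steps, and that one pass per iteration is enough.

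Put $Y=X-X$ and $\delta=2^{-4L}$. For $x\in X$ and $d\in Y$, both $|r_j(x)|$ and $|A_jd|$ are at most $2^{4L}$. Define

$$D_j(d)=\rho(r_j(x)-A_jd)-\rho(r_j(x))+\psi(r_j(x))A_jd,$$
$$\Phi_x(d)=f(x+d)+f(x-d)-2f(x)=\sum_jS(r_j(x),A_jd).$$

With $g=-\sum_j\psi(r_j(x))A_j^T$ we have

$$f(x+d)-f(x)=g^Td+\sum_jD_j(d),\qquad 0\le D_j(d)\le S(r_j(x),A_jd). \tag{6}$$

Let $K\ge\max\{1,K_{4L}(3)\}$ be a power of two. By (2) we may take $K\le2^{O(L)}$.

### 3.1 Comparison, Sampling and Test Sets

**Lemma 3.1** *Let $\Delta\ge2^{-L}$, and let $x,x'\in X$ satisfy $f(x),f(x')\le f^*+\Delta$. Then*

$$\Phi_x(x'-x)\le3K\Delta, \tag{7}$$
$$\Phi_{x'}(d)\le K\Phi_x(d)+4K^2\Delta\qquad(d\in Y). \tag{8}$$

**Proof:** Let $z_j$ be the residuals at the midpoint of $x$ and $x'$, and put $t_j=|A_j(x'-x)|$. The midpoint lies in $X$, so

$$\sum_jS(z_j,t_j/2)=f(x)+f(x')-2f\big((x+x')/2\big)\le2\Delta.$$

By (4) and (5),

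$$S(r_j(x),t_j)\le S(z_j,3t_j/2)\le K\big(S(z_j,t_j/2)+\delta\big).$$

Summing and using $m\delta\le\Delta$ gives (7). Next, $|A_jd|+t_j$ is at most twice the larger of its terms. Hence

$$S(r_j(x'),A_jd)\le S(r_j(x),|A_jd|+t_j)\le K\big(S(r_j(x),A_jd)+S(r_j(x),t_j)+\delta\big).$$

Summing and using (7) gives (8). ∎

**Lemma 3.2** *Let $x\in X$ and $B\subseteq Y$. Suppose that $D_j\le b_j$ and $\sum_jD_j\le s$ on $B$, that $\sum_jb_j\le V$, and that $2^{-O(L)}\le\tau\le\min\{s,V\}$. Put $\Lambda=CnLVs/\tau^2$ for a large constant $C$. Include each $j$ in $Q$ independently with probability $p_j\le1$, where $p_j$ is a power of two between one and four times*
$$\min\{1,\Lambda(b_j/V+2^{-L})\}.$$
*Let $\tilde g$ be $g$ accumulated to a sufficient precision of $O(L)$ bits, and put*

$$P(d)=\tilde g^Td+\sum_{j\in Q}D_j(d)/p_j. \tag{9}$$

*Then with high probability $|Q|=O(\Lambda)$ and $|P(d)-f(x+d)+f(x)|\le\tau$ for all $d\in B$.*

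**Proof:** Fix $d\in B$. The sampled sum has mean $\sum_jD_j(d)$. Its terms with $p_j<1$ are at most $V/\Lambda$, so its variance is at most $Vs/\Lambda$. By Bernstein's inequality, it deviates from its mean by more than $\tau/4$ with probability at most

$$2\exp\big(-\Lambda\tau^2/(40Vs)\big)=2e^{-CnL/40}.$$

By (2) and $p_j\ge2^{-L}$, the full and sampled sums are both $2^{O(L)}$-Lipschitz on $Y$. A net of $2^{O(nL)}$ points of $B$ therefore determines their difference to within $\tau/4$, and we take a union bound over this net. Rounding $g$ adds at most $\tau/4$. Finally $\sum_jp_j\le8\Lambda$, and Chernoff's inequality bounds $|Q|$. ∎

For least squares, (9) is the quadratic model with preconditioner $\sum_{j\in Q}A_j^TA_j/p_j$. For other losses the selected rows keep their nonlinearity.

The numbers $b_j$ will come from a few vectors. Let $B\subseteq Y$ be a convex body symmetric about the origin. We call $U\subseteq B$ a *$\lambda$-test set* for $B$ if

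$$\max_{d\in B}|A_jd|\le\lambda\max_{u\in U}|A_ju|\qquad\text{for every }j.$$

We use two results of Grötschel et al. (1988, Chapter 4). Suppose a convex body $B$ is given by a weak membership oracle, a ball inside it and a ball containing it. Then the following can be done in oracle-polynomial time:

- A convex function given by approximate values can be weakly minimized over $B$.
- A point $c$ and a centered ellipsoid $E$ can be found with $c+E\subseteq B\subseteq c+(n+1)\sqrt n\,E$.

**Lemma 3.3** *(a) $B$ has a $\sqrt{2n}$-test set of at most $2n$ vectors, depending only on $B$.*

*(b) Suppose $B$ contains a centered ball of radius $2^{-O(L)}$ and has a weak membership oracle. In oracle-polynomial time, without reading $A$, one can draw $O(L)$ vectors with $O(L)$-bit entries that form a $4n^3$-test set with high probability.*

**Proof:** Part (a) is a standard maximal volume argument. Choose $u_1,\dots,u_{2n}\in B$ to maximize $\det G$, where $G=\sum_iu_iu_i^T$. For $d\in B$, sum the corresponding determinants over the $2n+1$ ways of omitting one of $u_1,\dots,u_{2n},d$. The Cauchy–Binet formula gives

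$$(n+1)\det(G+dd^T)\le(2n+1)\det G.$$

Thus $d^TG^{-1}d\le1$, and so $(A_jd)^2\le\sum_i(A_ju_i)^2$.

For (b), symmetry gives $E\subseteq B\subseteq2n^{3/2}E$ for the ellipsoid above. Its semiaxes lie between $2^{-O(L)}$ and $2^{O(L)}$. We can therefore compute a matrix $T$ with $O(L)$-bit entries that maps the unit ball onto a set between $E/2$ and $E$. Let $u=T\xi/n\in B$, where $\xi$ is a random sign vector. Condition on all signs except the one at a largest entry of $A_jT$. This shows that $|A_jT\xi|\ge\|A_jT\|_\infty$ with probability at least $1/2$, and in that event

$$\max_{d\in B}|A_jd|\le4n^{3/2}\|A_jT\|_2\le4n^3|A_ju|.$$

Since $m\le2^L$, $O(L)$ independent draws serve all rows. ∎

### 3.2 Computing with the Preconditioner

Let $\lambda$ be $\sqrt{2n}$ or $4n^3$, according to the part of Lemma 3.3 in use. Choose $K'$ with $\max\{1,K_{4L}(\lambda)\}\le K'\le2^{O(L)}$. Write $\Phi_k$ for $\Phi_{x^{(k)}}$.

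**Algorithm 3.1** Sampled Nonlinear Preconditioning

Set $x^{(0)}=0$ and $C_{-1}=Y$. Let $\Delta_0=2^{O(L)}$ be a power of two that bounds both $f(0)-f^*$ and $\max_Y\Phi_0$; such a bound follows from (2).

For $k=0,1,\dots$, while $\Delta_k>2^{-L}$, do

1. Set $\Delta_{k+1}=\Delta_k/(8K)$, $s_k=32K^2\Delta_k$ and $\tau=\Delta_{k+1}/4$. Take a $\lambda$-test set $U$ for $C_{k-1}$.
2. In one pass form the model $P_k$ of (9) at $x^{(k)}$, with $s=s_k$, $V=289|U|K^4K'\Delta_k$ and
$$b_j=K'\Big(S\big(r_j(x^{(k)}),\max_{u\in U}|A_ju|\big)+\delta\Big).$$
3. Find $x^{(k+1)}\in X$, with $O(L)$-bit entries, that minimizes $P_k(x-x^{(k)})$ over $X$ to within $\tau$.
4. Set $C_k=\{d\in Y:P_k(d)+P_k(-d)\le s_k/2\}$.

**Theorem 3.4** *With high probability Algorithm 3.1 solves the problem in $O(L)$ passes, and each index set has $O(nL|U|K^8K')$ elements.*

**Proof:** Let $B_k=\{d\in Y:\Phi_k(d)\le s_k\}$. We prove by induction that

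$$f(x^{(k)})\le f^*+\Delta_k,\qquad B_k\subseteq C_{k-1},\qquad \Phi_k\le288K^4\Delta_k\ \text{ on }C_{k-1}. \tag{10}$$

This holds for $k=0$. Assume it for $k$. The second statement, the test set property, (5) and (6) give $D_j\le b_j$ on $B_k$. The third statement gives

$$\sum_jb_j\le K'\Big(\sum_{u\in U}\Phi_k(u)+m\delta\Big)\le V.$$

Also $\sum_jD_j\le\Phi_k\le s_k$ on $B_k$. So Lemma 3.2 applies. It gives the stated size of $Q$, and it shows that $P_k$ has error at most $\tau$ on $B_k$.

Suppose that $f(x^{(k+1)})>f^*+\Delta_{k+1}$. Choose $x'$ on the segment from $x^*$ to $x^{(k+1)}$ with $f(x')=f^*+\Delta_{k+1}$. By (7), both $x'-x^{(k)}$ and $x^*-x^{(k)}$ lie in $B_k$. Convexity and Step 3 give

$$P_k(x'-x^{(k)})\le P_k(x^*-x^{(k)})+\tau.$$

Hence $f(x')\le f^*+3\tau$, a contradiction. This proves the first statement of (10) for $k+1$.

On $B_k$, the function $P_k(d)+P_k(-d)$ differs from $\Phi_k(d)$ by at most $2\tau\le s_k/4$. Therefore

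$$\{d\in Y:\Phi_k(d)\le s_k/4\}\subseteq C_k\subseteq B_k. \tag{11}$$

For the second inclusion, note that $C_k$ is convex, contains $0$, and contains no point where $\Phi_k=s_k$.

Now apply (8) to $x^{(k)}$ and $x^{(k+1)}$ in both orders. If $d\in B_{k+1}$, then

$$\Phi_k(d)\le Ks_{k+1}+4K^2\Delta_k=s_k/4,$$

so $d\in C_k$. If $d\in C_k$, then

$$\Phi_{k+1}(d)\le Ks_k+4K^2\Delta_k\le36K^3\Delta_k=288K^4\Delta_{k+1}.$$

This completes the induction. There are $O(L)$ iterations, and we take a union bound over them. ∎

**Proof of Theorem 2.1(i) and of the upper bound in (iii):** Fix $\nu>\nu(\rho)$. We may take $K=L^{O(1)}$ and $K'=\lambda^\nu L^{O(1)}$.

With Lemma 3.3(a), the test set is determined by the previous iterate and weighted sample. It suffices to store two iterates, two samples and $\tilde g$. A row takes $O(nL)$ bits, so the total is $n^{3+\nu/2}L^{O(1)}$ bits.

For the running time use Lemma 3.3(b). The function defining $C_k$ is convex, vanishes at $0$ and is $2^{O(L)}$-Lipschitz. So $C_k$ contains a ball of radius $2^{-O(L)}$, and approximate function values give a weak membership oracle. Steps 1 and 3 then take time $(nLKK')^{O(1)}$. For each row, Step 2 needs $O(L)$ sparse inner products and $O(1)$ evaluations of $\rho$ and $\psi$, all to $O(L)$ bits. The total time is

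$$(m+\operatorname{nnz}(A))L^{O(1)}+(nLKK')^{O(1)}. \tag{12}$$

∎

## 4. Lower Bound

### 4.1 A Hard Family

Two observations with residuals $z+t$ and $z-t$ contribute $2\rho(z)+S(z,t)$ to $f$. If the ratio in (5) is large, one such pair can outweigh a great many others. We use this to hide a chain of decisive observations. The chain is modeled on Nemirovski (1994). Nearly orthogonal vectors are used as in Woodruff and Yasuda (2022). The last part of the proof is the standard pointer chasing argument (Nisan and Wigderson, 1993; Guruswami and Onak, 2013), which we give in full for permutations.

**Theorem 4.1** *Let $N\ge2$, let $M$ be a positive multiple of $8N$, and let $\lambda\ge1$, $t>0$, $\varepsilon\ge0$ and $z$ satisfy*

$$S(z,\lambda t)>(N+1)M\,S(z,t)+\varepsilon. \tag{13}$$

*Put $H=2(N+1)\lambda t$ and $k=\lceil64(N+1)^2\lambda^2\ln M\rceil$. There is a family of problems with $m=2(N+1)M$, $n=(N+1)k$, entries of $A$ in $\{0,\pm1\}$ and entries of $y$ in $\{z,z\pm H\}$ that has the following property. Any algorithm that makes fewer than $N$ passes and, with probability at least $2/3$, returns $x\in\mathbb R^n$ with*
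$$f(x)\le\min_{\|x'\|_\infty\le t}f(x')+\varepsilon$$
*uses more than $M/(256N^5)$ bits.*

**Proof:** The proof is in two parts. The first shows that a good $x$ reveals the end of a chain of permutations. The second shows that finding this end is expensive.

Put $\eta=1/(4(N+1)\lambda)$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_M\in\{\pm1\}^k$ with $|v_a^Tv_b|\le\eta k$ for $a\ne b$. Write $x=(x_0,\dots,x_N)$ with $x_i\in\mathbb R^k$. Given permutations $\pi_1,\dots,\pi_N$ of $\{1,\dots,M\}$, define

$$\ell_{0,a}(x)=v_a^Tx_0-H\,\mathbf 1_{a=1},\qquad \ell_{i,a}(x)=v_{\pi_i(a)}^Tx_i-v_a^Tx_{i-1}\quad(1\le i\le N).$$

For each of these forms include two observations, with residuals $z\pm\ell_{i,a}(x)$. Then

$$f(x)=m\rho(z)+\sum_{i,a}S(z,\ell_{i,a}(x)).$$

Let $a_0=1$ and $a_i=\pi_i(a_{i-1})$. The point with $x_i=(H/k)v_{a_i}$ has maximum norm at most $t$. At this point the forms along the chain vanish, and all others are at most $2H\eta=t$ in absolute value. By (13), a successful output therefore has $|\ell_{i,a}(x)|<\lambda t$ for all $i$ and $a$. Summing the forms along the chain that starts at $a$ gives

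$$\big|v_{\pi_N\cdots\pi_1(a)}^Tx_N-H\,\mathbf 1_{a=1}\big|<H/2.$$

So $a_N$ is the only index $b$ with $v_b^Tx_N>H/2$, and the output determines it.

For the second part, present the rows in blocks in the order $\pi_N,\dots,\pi_1$, with the rows for $i=0$ appended to block $1$. Take the permutations independent and uniform. Suppose that $N-1$ passes and $W\le M/(256N^5)$ bits suffice. By averaging we may assume the algorithm is deterministic. Record its state at the end of every block in every pass.

For $1\le i<N$, let $Z_i$ consist of $a_0,\dots,a_{i-1}$ and the states up to the end of block $i+1$ in pass $i$. Let $Z_N$ consist of $a_0,\dots,a_{N-1}$ and all states. Let $\epsilon_i$ be the expected total variation distance between the law of $a_i$ given $Z_i$ and the uniform law. Then $\epsilon_1=0$.

Fixing $Z_i$ imposes a separate condition on each permutation, so the permutations remain independent. Given $Z_i$, the variable $Z_{i+1}$ depends only on permutations other than $\pi_{i+1}$. Hence $\pi_{i+1}$ has the same law given $Z_{i+1}$ as given $Z_i$. Let $\beta(a)\in[0,1]$ be the distance from uniform of the law of $\pi_{i+1}(a)$ given $Z_i$. It follows that

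$$\epsilon_{i+1}=\mathbb E\,\beta(a_i)\le\epsilon_i+\mathbb E\,\frac1M\sum_a\beta(a). \tag{14}$$

Let $J$ be the relative entropy of the law of $\pi_{i+1}$ given $Z_i$ with respect to the uniform law. The pointers in $Z_i$ are independent of $\pi_{i+1}$, and there are at most $N^2$ states. Thus $\mathbb EJ\le N^2W$.

Split the indices into groups of size $h=M/(8N)$. Within one group, reveal the values of $\pi_{i+1}$ one at a time. Compare the conditional law of each value with the uniform law on the values not yet used. By the chain rule, the expected relative entropies sum to at most $J$. Each of these uniform laws is within $h/M$ of the uniform law on all values. By Pinsker's and Jensen's inequalities, the mean of $\beta$ over the group is at most $\sqrt{J/(2h)}+h/M$. So (14) gives

$$\epsilon_{i+1}-\epsilon_i\le\sqrt{4N^3W/M}+\frac1{8N}\le\frac1{4N}.$$

The output is a function of $Z_N$. It therefore identifies $a_N$ with probability at most $1/M+1/4<2/3$, a contradiction. ∎

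**Corollary 4.2** *There is an integer $c$, depending only on $\gamma$, with the following property. Let $L,N\ge2$, $1\le\lambda\le2^L$ and $W\ge1$. Suppose all problems of size $cL$ with at most $cN^3\lambda^2L$ unknowns can be solved in fewer than $N$ passes with $W$ bits. Then*
$$K_L(\lambda)\le768N^6W.$$

**Proof:** It suffices to bound every $\Gamma$ with $8N(N+1)\le\Gamma<K_L(\lambda)$. Choose $z,t$ in the range of (5) with

$$S(z,\lambda t)>\Gamma\big(S(z,t)+2^{-L}\big).$$

By (2), $S(z,\lambda t)\le2^{O(L)}t$. Hence $t\ge2^{-O(L)}$ and $N\le\Gamma\le2^{O(L)}$.

Let $t'$ be the power of two in $(t/4,t/2]$. Let $z'$ be a multiple of $t'$ within $t'$ of $z$, and put $\lambda'=\lceil4\lambda\rceil+1$. By (4),

$$S(z',t')\le S(z,t),\qquad S(z',\lambda't')\ge S(z,\lambda t).$$

Let $M$ be the largest multiple of $8N$ with $(N+1)M\le\Gamma$, so that $M\ge\Gamma/(3N)$. Then (13) holds for $z',t',\lambda'$ and $\varepsilon=2^{-L}$. The problems of Theorem 4.1 have size $O(L)$ and $O(N^3\lambda^2L)$ unknowns. Thus $W>\Gamma/(768N^6)$. ∎

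**Proof of Theorem 2.1(ii) and of the lower bound in (iii):** Suppose that $n^\theta L^C$ passes and $(nL)^C$ bits suffice, where $0\le\theta<1/3$. Since $3\theta<1$, some integer $N=(\lambda L)^{O(1)}$ exceeds $(cN^3\lambda^2L)^\theta(cL)^C$. Corollary 4.2 gives $K_L(\lambda)\le(\lambda L)^{O(1)}$, so the index is finite.

If $L^C$ passes and $n^eL^C$ bits suffice, we may take $N=L^{O(1)}$. Then $K_L(\lambda)\le L^{O(1)}\lambda^{2e}$, so $\nu(\rho)\le2e$. ∎

### 4.2 Sharpness of the Exponent

We now prove Theorem 2.1(iv). The method is a simple form of the ball acceleration of Carmon et al. (2020). It works in a norm similar to the Lewis weight norms of Jambulapati et al. (2022).

**Proof of Theorem 2.1(iv):** Let $\rho$ be even with $\rho''(z)=\varphi(|z|)$, where

$$\varphi(v)=v^{\ln(1+\ln(1/v))}\quad(0<v<1),\qquad\varphi(v)=1\quad(v\ge1).$$

Since $\varphi$ is nondecreasing, (3) gives

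$$\tfrac18t^2\varphi(|z|+t/2)\le S(z,t)\le t^2\varphi(|z|+t)\le t^2\qquad(t>0).$$

Take $z=0$, $t=1/\lambda$ and $L=\lceil-\log_2\varphi(1/\lambda)\rceil$, and let $\lambda\to\infty$. Then $K_L(\lambda)=\Omega(\lambda^{\ln(1+\ln\lambda)})$ while $L=O(\ln^2\lambda)$. So $\nu(\rho)=\infty$.

For $v\ge\delta$ we have $d\ln\varphi/d\ln v\le1+\ln(1+4L)$, and hence $\varphi(6v)\le L^{O(1)}\varphi(v)$. Apply this with $v=|z|+t/2$. If instead $|z|+t/2<\delta$, then $S(z,3t)\le36\delta^2\le\delta$. Thus some $K=L^{O(1)}$ satisfies

$$S(z,3t)\le K\big(S(z,t)+\delta\big)\qquad\text{for all }z,t. \tag{15}$$

Also, $S(z,t)/t^2$ lies between one and two times $\int_0^1(1-s)\varphi(|z|+st)\,ds$. Therefore

$$S(z,t')/t'^2\ge\tfrac12S(z,t)/t^2\qquad(t'\ge t>0). \tag{16}$$

Suppose $\bar x\in X$ has $f(\bar x)\le f^*+\Delta$, where $\Delta\ge2^{-L}$. We show how to halve this error in $n^{1/3}L^{O(1)}$ passes; $O(L)$ repetitions then solve the problem. Each pass records polynomially many bits, and all records are kept. The real vectors below are functions of these records, so they need not be stored. Write $S_j(t)=S(r_j(\bar x),t)$.

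*Step 1: a norm.* Start with all rows active and all weights $w_j$ equal to a sufficiently small power of two $w_0=2^{-O(L)}$. In each round, use one pass to form $G=w_0I+\sum_jw_jA_j^TA_j$, and put

$$\sigma_j^2=(\Delta/n)A_jG^{-1}A_j^T.$$

An active row with $S_j(\sigma_j)\le w_j\sigma_j^2$ becomes inactive, and we set $\bar\sigma_j=\sigma_j$. Every other active row doubles its weight. A row's history can be recomputed from the stored matrices. Since $S_j(t)\le t^2$, all rows are inactive after $T=O(L)$ rounds. In every round $\sum_jw_j\sigma_j^2\le\Delta$.

With the final $G$, put $\|d\|^2=(n/\Delta)d^TGd$. Because $G$ only increases,

$$|A_jd|\le\bar\sigma_j\|d\|,\qquad\sum_jS_j(\bar\sigma_j)\le T\Delta. \tag{17}$$

Suppose row $j$ was last doubled in a round with value $\sigma_j$. Its final weight satisfies $S_j(\sigma_j)>w_j\sigma_j^2/2$. By (16), $w_jt^2\le w_j\sigma_j^2+4S_j(t)$ for all $t$. Take $d=x^*-\bar x$. The rows never doubled and the term $w_0I$ contribute at most $\Delta$ to $d^TGd$. With (7) we obtain

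$$\|x^*-\bar x\|^2\le R^2:=n(1+2T+12K).$$

*Step 2: local minimization.* Let $v\in X$, and let $\Omega\subseteq X$ be a nonempty closed set within distance $1$ of $v$. Put $\Delta_\Omega=\Delta+\min_\Omega f-f^*$, and let $\eta=(nL)^{-O(1)}$. We claim that two passes find, with high probability, a point $w\in\Omega$ with

$$f(w)\le\min_\Omega f+\eta\Delta_\Omega. \tag{18}$$

Let $w^*$ minimize $f$ on $\Omega$, and put $b_j=S(r_j(v),\bar\sigma_j)$. By (6) and (17), $b_j$ bounds the function $D_j$ formed at $v$ on $\Omega-v$. By (4),

$$b_j\le S_j\big(2\bar\sigma_j+|A_j(w^*-\bar x)|\big).$$

Hence (7), (15) and (17) give $\sum_jb_j\le K(T+3K+1)\Delta_\Omega$. One pass finds a number $V$ between $\sum_jb_j+\Delta$ and $\sum_jb_j+2\Delta$. A second pass applies Lemma 3.2 at $v$, with $s=V$ and $\tau=\eta V/(2K(T+3K+3))$. The sample has polynomial size, and a minimizer of the model over $\Omega$ satisfies (18).

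*Step 3: acceleration.* By trying $O(1)$ multiples of $\Delta/8$, we may assume that a number $\hat f\in[f^*,f^*+\Delta/8]$ is known. Put

$$\alpha=R^{-2/3}/2,\qquad\kappa=1/(2R^2),\qquad\eta=\kappa\alpha/15.$$

Start with $x=q=\bar x$. Apply Step 2 with $v=(1-\alpha)x+\alpha q$ and

$$\Omega=\{(1-\alpha)x+\alpha u:\ u\in X,\ \|u-q\|\le1/\alpha\}.$$

Write the result as $w=(1-\alpha)x+\alpha q'$. Put $E=f(x)-\hat f$ and $F=f(w)-\hat f$. While $E>\Delta/4$, function values computed to $O(L)$ bits certify at least one of two cases:

- $F\le(1-\alpha/4)E$. Replace $x$ by $w$.
- $F>(1-\alpha/2)E$. Replace $q$ by $q'$.

Act on one certified case and repeat. The first case is used $O(1/\alpha)$ times before $E\le\Delta/4$.

In the second case $F\ge3\Delta/16$, so $\Delta_\Omega\le7F$. The convex function $h(u)=f((1-\alpha)x+\alpha u)$ satisfies

$$h(q')-h(x^*)\ge F-(1-\alpha)E\ge\alpha F/2.$$

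Thus $u=(1-\kappa)q'+\kappa x^*$ has $h(u)\le h(q')-\kappa\alpha F/2$. By (18), this is less than $\min_\Omega f$, so $\|u-q\|>1/\alpha$. Use $\|q'-q\|\le1/\alpha$ in the identity

$$\|u-q\|^2=(1-\kappa)\|q'-q\|^2+\kappa\|x^*-q\|^2-\kappa(1-\kappa)\|q'-x^*\|^2.$$

This gives $(1-\kappa)\|q'-x^*\|^2<\|q-x^*\|^2-\alpha^{-2}$. Inductively $\|q-x^*\|\le R$, so the squared distance from $q$ to $x^*$ falls by at least $1/(2\alpha^2)$. The second case is therefore used at most $2\alpha^2R^2$ times.

Within $O(R^{2/3})=n^{1/3}L^{O(1)}$ steps we thus visit a point with error at most $3\Delta/8$. Run this many steps for each candidate $\hat f$. The visited point with the least computed value then has error at most $\Delta/2$. ∎

## 5. Robust Loss Functions

### 5.1 Newton and IRLS Weights

Suppose that $\rho$ is even, $\psi(0)=0$, $\psi$ is concave on $[0,\infty)$, and $0<\psi'(0)<\infty$, where $\psi'$ is the right derivative. The Newton weight of a residual $z>0$ is $\psi'(z)$, and its IRLS weight is $w(z)=\psi(z)/z$. Put

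$$\chi(R)=\sup_{0<z\le R}w(z)/\psi'(z)\in[1,\infty].$$

**Theorem 5.1** *Under these assumptions, $K_L(\lambda)\le6\lambda^2\chi(2^{L+1})$. If $\chi(R)\le(\ln R)^{O(1)}$ for large $R$, then $\nu(\rho)=2$. Otherwise $\nu(\rho)=\infty$.*

**Proof:** Both weights are nonincreasing, and $\psi'\le w$. We claim that

$$t^2\psi'(|z|+t)\le S(z,t)\le6t^2w(|z|+t)\qquad(t>0).$$

The lower bound follows from (3). If $t\le|z|/2$, then $S(z,t)\le t^2w(|z|/2)\le3t^2w(|z|+t)$. Otherwise $S(z,t)\le2t\psi(|z|+t)\le6t^2w(|z|+t)$. This proves the claim. Since $w(|z|+\lambda t)\le w(|z|+t)$, the bound on $K_L$ follows. Taking $z=0$ and $1/t=\lambda=2^{L/2}$ shows that $\nu(\rho)\ge2$.

For the converse, (3) gives

$$S(2z,z)\le z^2\psi'(z),\qquad S(2z,4z)\ge2z\psi(z)\qquad(z>0). \tag{19}$$

Hence $K_L(4)\ge\min\{w(z)/\psi'(z),\,2^Lz\psi(z)\}$ for $0<z\le2^{L-1}$. On a fixed neighborhood of $0$ the ratio of the weights is at most $2$. Outside it, $z\psi(z)$ is bounded below by a positive constant. So $K_L(4)\le L^{O(1)}$ forces $\chi(2^{L-1})\le L^{O(1)}$ for large $L$. ∎

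**Table 1:** Doubling indices, with tuning constants equal to one.

| Function | $\psi(z)$, $z>0$ | $w(z)/\psi'(z)$ | $\nu(\rho)$ |
|---|---|---|---|
| Least squares | $z$ | $1$ | $2$ |
| $\ell_p$, $p>1$ | $z^{p-1}$ | $1/(p-1)$ | $\max\{2,p\}$ |
| $\ell_1$ | $1$ | $\infty$ | $\infty$ |
| Huber | $\min\{z,1\}$ | $\infty$ for $z\ge1$ | $\infty$ |
| Fair | $z/(1+z)$ | $1+z$ | $\infty$ |
| Logistic | $\tanh z$ | $\sinh(2z)/(2z)$ | $\infty$ |

For $\ell_p$ with $p>1$, homogeneity and compactness show that $S(z,t)$ is within constant factors of $t^2(|z|+t)^{p-2}$, which gives the stated index. For $\ell_1$ we have $S(1,1)=0<S(1,2)$. The other entries follow from Theorem 5.1.

**Corollary 5.2** *Let $\rho$ be the Huber, Fair or Logistic function. Let $N\ge2$, and let $m$ be a positive multiple of $16N(N+1)$. There are problems with $m$ observations, $O(N^3\ln m)$ unknowns, entries of $A$ in $\{0,\pm1\}$ and integers $|y_j|=O(Nm)$ on which reaching additive error $1$ with probability $2/3$ in fewer than $N$ passes requires more than $m/(768N^6)$ bits.*

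**Proof:** All three functions have $\psi(m)\ge1/2$ and $\psi'(m)\le m^{-2}$. By (19), $S(2m,m)\le1$ and $S(2m,4m)\ge m$. Apply Theorem 4.1 with $z=2m$, $t=m$, $\lambda=4$, $\varepsilon=1$ and $M=m/(2N+2)$. ∎

### 5.2 A Tractable Modification of the Huber Function

A bounded $\psi$ does not by itself make the problem hard. Let $\psi_H$ be Huber's score function. Let $\phi$ be the odd piecewise linear function with nodes $\phi(2^i-1)=i/(i+1)$ for $i=0,1,\dots$. For $0<\eta\le1$, let $\rho_\eta$ be the loss with $\rho_\eta(0)=0$ and derivative

$$\psi_\eta=(1-\eta)\psi_H+\eta\phi.$$

**Theorem 5.3** *We have $|\psi_\eta|\le1$, $|\psi_\eta-\psi_H|\le\eta$, $|\psi_\eta'-\psi_H'|\le\eta$ and $\nu(\rho_\eta)=2$. If $\eta\ge2^{-L}$ is a power of two, every problem of size $L$ with loss $\rho_\eta$ can be solved in $O(L)$ passes, with $(nL/\eta)^{O(1)}$ bits, in time*
$$(m+\operatorname{nnz}(A))L^{O(1)}+(nL/\eta)^{O(1)}.$$
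*The constants are independent of $\eta$.*

**Proof:** On $[0,\infty)$ the functions $\psi_H,\phi,\psi_H',\phi'$ take values in $[0,1]$. This gives the three inequalities. On $[2^i-1,2^{i+1}-1)$ we have

$$\phi'=\frac{2^{-i}}{(i+1)(i+2)},\qquad w(z)\le\min\{1,1/z\}\le2^{1-i}.$$

The slopes decrease, so $\psi_\eta$ is concave on $[0,\infty)$. On the $i$th interval $w/\psi_\eta'\le2(i+1)(i+2)/\eta$. Theorem 5.1 now gives $\nu(\rho_\eta)=2$ and $K_L(\lambda)=O(\lambda^2L^2/\eta)$. The loss is piecewise quadratic with explicit rational coefficients, so it is efficiently computable. Theorem 3.4 and (12) complete the proof. ∎

The asymptotic variance of an M-estimate is governed by $\mathbb E\psi^2/(\mathbb E\psi')^2$ (Huber, 1981). Under any error distribution, replacing $\psi_H$ by $\psi_\eta$ changes $\mathbb E\psi^2$ by at most $2\eta$ and $\mathbb E\psi'$ by at most $\eta$. The bound on the score is unchanged.

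## 6. Conclusion

For convex losses with polynomially bounded derivative, the doubling index decides whether high-accuracy regression is possible with few passes and polynomial memory. Either $O(L)$ passes suffice, or the worst-case number of passes has exponent at least $1/3$ in the dimension. When the index is finite, it also determines the memory exponent to within an additive constant. The Huber, Fair and Logistic functions are hard because their scores approach their limits too quickly, and a small change in the tail removes the obstruction.

The results concern worst-case data and row order. The polynomials in our running times are large, and for $\ell_p$ with $1<p\le2$ the samples of Jambulapati et al. (2024) are much smaller. We make no claim about practical speed. Nonconvex losses such as the Talwar function are not covered.
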